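# SETH-Tight Lower Bounds for Independence-Based Partial MAPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence-based partial MAP (IB-MAP) may leave nodes unassigned, so that a $d$-valued node has $d+1$ states. We show that, under the Strong Exponential Time Hypothesis (SETH), the extra state must be paid for in full. Already for one evidence node with root parents, given by an explicit table of $N$ rows, the optimal exponent of $N$ is $\log_d(d+1)$. This is about 1.585 for binary nodes, whereas a complete MAP takes linear time. Under the same hypothesis, $d+1$ is the optimal base for running times exponential in clique size or cutset size. For max-product circuits, we prove a single-table bound with the same exponent unconditionally.

## 1 INTRODUCTION

A probabilistic explanation of some evidence is an assignment of high probability that accounts for it. The complete MAP of [Pearl, 1988] assigns every node of a belief network, whether or not it has any bearing on the evidence. The irrelevance-based MAPs of [Shimony, 1991a] leave a cause unassigned when, given the assigned causes, it makes no difference.

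The algorithms of [Shimony, 1991b] begin by extracting from each conditional distribution table the *hypercubes* on which it is constant. That paper reports running times comparable to those for complete MAPs. It also proposes reducing IB-MAP to complete MAP on another network, in order to exploit small cliques or small cutsets. Later, [Santos and Shimony, 1994] pointed to the number of hypercubes as the main source of cost.

This number can far exceed the size of the table. For a deterministic node, maximal hypercubes correspond to prime implicants, and a table of $2^k$ rows can have $\Omega(3^k/k)$ of them [Dunham and Fridshal, 1959; Chandra and Markowsky, 1978]. That, however, only limits algorithms that list hypercubes. An explanation uses one hypercube per node, and in the classical examples the best one is easy to find. It therefore seemed possible that a better algorithm, or a better reduction, would make IB-MAPs as cheap as complete MAPs.

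We show that this is not so. Fix the number of values $d\ge2$, and let

$$\sigma=\log_d(d+1).$$

Assuming SETH, we prove the following for every $\varepsilon>0$, with tables given explicitly:

- An IB-MAP cannot be found in time $O(N^{\sigma-\varepsilon})$, where $N$ is the number of table rows, even when the network is one evidence node with its parents (theorem 5).
- On polytrees, its probability cannot even be approximated within a factor of $2^{N^{1-\varepsilon}}$ in that time (theorem 6).
- With cutset size or clique size $w$, it cannot be found in time $(d+1-\varepsilon)^w\,\mathrm{poly}(N)$, even with at most two parents per node (theorem 7).

Straightforward algorithms match the exponent $\sigma$ and the base $d+1$. Without any hypothesis, we show that some tables require max-product circuits of size $N^{\sigma-o(1)}$, however much preprocessing goes into building the circuit (theorem 8).

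The main step concerns Boolean functions. Under SETH, $\log_2 3$ is the optimal exponent for finding one shortest implicant from a truth table (theorem 4). This exponent comes from tabulating all subcubes, an idea that goes back to [McCluskey, 1956] and is used in several truth-table algorithms (see [Aaronson, 2003]). We know of no earlier superlinear lower bound for this problem.

The known hardness results are of other kinds. [Umans, 2001] treats shortest implicants of succinctly given functions. [Shimony, 1994] proves that complete MAP is NP-hard on general networks, and [Chandrasekaran et al., 2008] study the dependence of inference on treewidth. Closest in method are the SETH bounds for graph problems of [Lokshtanov et al., 2011] and [Esmer et al., 2024]. We borrow the former's device of encoding a group of variables in the states of a group of nodes. That suffices for theorem 7. It does not suffice for a single table, which has too few rows to address the states individually.

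### 1.1 INDEPENDENCE-BASED ASSIGNMENTS

Let $D=\{0,\dots,d-1\}$. A *pattern* on $k$ coordinates is an element $p$ of $(D\cup\{*\})^k$, where $*$ means unassigned. We also regard $p$ as a set of *literals* $(i,a)$, one for each coordinate with $p_i=a\in D$. Its *size* $|p|$ is the number of literals. Its *cube* $[p]\subseteq D^k$ is the set of points obtained by filling in the stars. An *implicant* of $f:D^k\to\{0,1\}$ is a pattern on whose cube $f$ is identically 1.

**Definition 1** *A partial assignment $\mathcal A$ is* independence-based (IB) *if the following holds at each assigned node $v$. Let $a$ be the value of $v$, and $p$ the pattern that $\mathcal A$ gives to its parents. Then the table entry $P(v=a\mid x)$ is the same for all $x\in[p]$.*

For strictly positive networks, this is equivalent to the definition in [Shimony, 1991b]. By theorem 2 of that paper, $P(\mathcal A)$ is the product of these common entries over the assigned nodes. We discard nodes that are neither evidence nodes nor their ancestors. An *IB-MAP* is then a most probable IB assignment containing the evidence.

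A *star* is a network consisting of one evidence node and $k$ parents, all of them roots. If all its nodes are $d$-valued, it has $N=\Theta(d^k)$ table rows. Throughout, $d$ is a constant, and logarithms are to base 2 unless indicated.

SETH [Impagliazzo and Paturi, 2001] states that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$. Our reductions are deterministic. The conclusions extend to randomized algorithms if the hypothesis does.

### 1.2 UPPER BOUNDS

The following bounds combine standard methods, and we include them for comparison.

**Theorem 1** *Suppose that all nodes have at most $d$ values. An IB-MAP can be found with $(d+1)^w\,\mathrm{poly}(N)$ arithmetic operations, given a loop cutset of $w$ nodes or a junction tree whose cliques have at most $w$ nodes. On a polytree of $d$-valued nodes, $O(N^\sigma\log N)$ operations suffice.*

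Proof: For a node $v$ with $k$ parents and for each value $a$, compute the minimum and maximum of $P(v=a\mid x)$ on every cube. The values for a pattern with a star follow from those for the $d$ ways of filling its first star. This takes $O((k+1)(d+1)^k)$ operations.

Let $g_v(a,p)$ be the common value if the minimum equals the maximum, and 0 otherwise. Let $g_v(*,p)=1$. An IB-MAP maximizes $\prod_v g_v$ with the evidence clamped. This is a complete max-product problem on the same graph, with one more value per node. Clustering, conditioning and polytree propagation [Pearl, 1988] all apply, as they do not require normalized factors. On a polytree with in-degrees $k_v$, the cost is $O(\sum_v(k_v+1)(d+1)^{k_v})=O(N^\sigma\log N)$. Q.E.D.

In the following sections, we first prove the lower bound for a single table. We then turn to reductions to complete MAP, and finally to $\delta$-independence.

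## 2 LOWER BOUND FOR A SINGLE TABLE

We describe the reduction informally before defining it and proving it correct.

### 2.1 OUTLINE OF THE REDUCTION

Take $d=2$. We wish to turn a formula in about $k\log3$ variables into a function $f$ of only $k$ variables, whose short implicants encode the satisfying assignments. Our only tool is to set $f(x)=0$, which rules out every pattern whose cube contains $x$. There are many more patterns than points, so we cannot rule out patterns one at a time.

We divide the coordinates into blocks, and force every block to have the same number $s$ of stars. Consider a point $z$ of a block. A cube that contains $z$ stays within Hamming distance $s$ of it. A cube that does not contain $z$ reaches further. For example, let $s=1$ and $z=(0,0,1)$. The cube of $(0,*,1)$ contains $z$, while the cube of $(0,1,*)$ contains $(0,1,0)$, at distance 2. Thus *both* answers to the question "does the cube contain $z$?" are witnessed by points of the cube.

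These membership bits determine the pattern, but two difficulties remain. The bits are highly redundant, so they cannot serve as free variables. Also, the witness for one question need not answer any other question about the same block, so we cannot simply compress the bits of a block.

We therefore compress across blocks. For each $z$ separately, we ask the same question in many blocks and hash the string of answers. One point witnesses this whole string. With suitable hash lengths, the hashed bits for all $z$ together are free, and retain almost all the information in the patterns.

### 2.2 FORMAL DEFINITION OF THE REDUCTION

We treat implicants of any relative size. Fix a rational $\mu$ with $0<\mu<1$, let $H$ be the binary entropy function, and put

$$\lambda=\mu+\frac{H(\mu)}{\log d}.$$

For $\mu=d/(d+1)$, we have $\lambda=\sigma$.

Let $b$ be a block length such that $m=\mu b$ is a multiple of $d$. Let $W\subseteq D^b$ consist of the points with at least $m/d$ zero coordinates and at least $m-m/d$ nonzero coordinates. This is a $d$-valued form of the function of [Dunham and Fridshal, 1959]. Let $\mathcal R$ be the set of patterns with exactly $m/d$ zero literals and exactly $m-m/d$ nonzero literals.

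Filling all the stars with 1, or all with 0, shows that

$$[p]\subseteq W\ \text{ and }\ |p|\le m\quad\Longleftrightarrow\quad p\in\mathcal R. \tag{1}$$

We also have

$$|\mathcal R|=\binom bm\binom m{m/d}(d-1)^{m-m/d}\ \ge\ \frac{2^{H(\mu)b}}{b+1}\cdot\frac{d^m}{m+1}\ \ge\ \frac{d^{\lambda b}}{(b+1)^2}, \tag{2}$$

since a binomial distribution with an integer mean has its mode at that mean.

A *group* consists of $r$ blocks. An element $\mathbf p=(p^1,\dots,p^r)$ of $\mathcal R^r$ is a pattern on its $br$ coordinates.

**Definition 2** *A function $\phi:\mathcal R^r\to\{0,1\}$ is* testable *if there are sets $T^0,T^1\subseteq D^{br}$ such that, for all $\mathbf p\in\mathcal R^r$ and $a\in\{0,1\}$, the cube $[\mathbf p]$ meets $T^a$ iff $\phi(\mathbf p)=a$.*

For $z\in D^b$, let $Y_z(\mathbf p)\in\{0,1\}^r$ be the string whose $i$th bit is 1 iff $z\in[p^i]$.

**Theorem 2** *For each fixed $z$, every Boolean function of $Y_z(\mathbf p)$ is testable.*

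Proof: Let $s=b-m$. Put $Z_1=\{z\}$, and let $Z_0$ be the set of points at Hamming distance greater than $s$ from $z$. For $p\in\mathcal R$, the greatest distance from $z$ to a point of $[p]$ is $s$ plus the number of literals of $p$ that disagree with $z$. Hence $[p]$ meets $Z_0$ iff it does not contain $z$.

It follows that $[\mathbf p]$ meets $Z_{y_1}\times\dots\times Z_{y_r}$ iff $y=Y_z(\mathbf p)$. Let $T^a$ be the union of these products over all strings $y$ on which the given function equals $a$. Q.E.D.

The next theorem uses random binning, as in the separate compression of correlated sources by [Slepian and Wolf, 1973]. Here the joint encoding must be onto.

**Theorem 3** *For every $\gamma>0$, there are $b$, $r$ and testable functions $\phi_1,\dots,\phi_L$ such that $(\phi_1,\dots,\phi_L)$ maps $\mathcal R^r$ onto $\{0,1\}^L$, and*

$$L\ge(\lambda-\gamma)\,br\log d. \tag{3}$$

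Proof: Let $r$ be a multiple of $|\mathcal R|$. Let $\mathcal P\subseteq\mathcal R^r$ consist of the sequences in which all members of $\mathcal R$ occur equally often. Its size is the largest of at most $(r+1)^{|\mathcal R|}$ multinomial coefficients, which sum to $|\mathcal R|^r$. Thus

$$|\mathcal P|\ge|\mathcal R|^r/(r+1)^{|\mathcal R|}.$$

List the points of $D^b$ as $z_1,\dots,z_t$, where $t=d^b$, and write $Y_j$ for $Y_{z_j}$. The strings $Y_1,\dots,Y_t$ determine the cube of every block, and hence determine $\mathbf p$.

Call a prefix $(Y_1,\dots,Y_{j-1})$ *feasible* if it comes from a member of $\mathcal P$. Permutations of the blocks act transitively on $\mathcal P$, and therefore on the feasible prefixes of each length. So every feasible prefix of length $j-1$ has the same number $M_j$ of feasible extensions by one string, and $\prod_jM_j=|\mathcal P|$. Set

$$\ell_j=\max\left\{0,\left\lfloor\log\frac{M_j}{rt}\right\rfloor\right\}.$$

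We claim that some function $h_j:\{0,1\}^r\to\{0,1\}^{\ell_j}$ takes all $2^{\ell_j}$ values on the extensions of every feasible prefix of length $j-1$. This is trivial if $\ell_j=0$. Otherwise, choose $h_j$ uniformly at random. For a given prefix, a given value is missed with probability

$$(1-2^{-\ell_j})^{M_j}\le e^{-rt}.$$

As $\ell_j\le r$, there are at most $2^{rj}\le2^{rt}$ pairs of a prefix and a value. The union bound proves the claim.

Let $\phi_1,\dots,\phi_L$ be the bits of $h_1(Y_1),\dots,h_t(Y_t)$. Each is testable, by theorem 2. Given target values for all these bits, choose $Y_1,Y_2,\dots$ in turn, each a feasible extension with the required hash value. The result comes from a member of $\mathcal P$, so the map is onto.

Finally, $2^{\ell_j}\ge M_j/(2rt)$, and so

$$L\ge r\log|\mathcal R|-|\mathcal R|\log(r+1)-t\log(2rt).$$

By (2), we obtain (3) on taking first $b$ and then $r$ sufficiently large. Q.E.D.

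All these objects have constant size, depending only on $d$, $\mu$ and $\gamma$.

We shall also use the sparsification lemma of [Impagliazzo et al., 2001]. It states that for every $\kappa$ and $\gamma>0$ there is a $C$ with the following property. In time $2^{\gamma n}\mathrm{poly}(n)$, any $\kappa$-CNF in $n$ variables can be written as a disjunction of at most $2^{\gamma n}$ $\kappa$-CNFs in the same variables, each with at most $Cn$ clauses.

**Theorem 4** *Consider deciding, from the $N=d^k$ values of $f:D^k\to\{0,1\}$, whether $f$ has an implicant of size at most $\mu k$.*

1. *This can be done in time $N^{\max\{1,\lambda\}+o(1)}$.*
2. *If $\lambda>1$ and SETH holds, it cannot be done in time $O(N^{\lambda-\varepsilon})$ for any $\varepsilon>0$.*

Proof: For part 1, it suffices to examine patterns of size exactly $\lfloor\mu k\rfloor$. Split the coordinates into at most $\lceil\sqrt k\rceil$ parts, each of at most $\lceil\sqrt k\rceil$ coordinates. Try each of the $2^{o(k)}$ ways of prescribing the number of literals in each part.

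Process the parts one at a time. Keep a table indexed by patterns of the prescribed sizes on the processed parts and by points on the rest, recording which are implicants. Each new entry is the AND of $2^{o(k)}$ old ones. Processing a part multiplies the table size by a factor that depends only on that part and its prescribed number. Taking the factors below 1 first, no table is larger than both the first and the last. These have sizes $N$ and at most $N^{\lambda+o(1)}$.

For part 2, suppose that such an algorithm exists. We may assume $\lambda-\varepsilon>1$. Choose $0<\gamma<1$ such that

$$2\gamma+\frac{\lambda-\varepsilon}{\lambda-\gamma}<1. \tag{4}$$

Take $b$, $r$ and $\phi_1,\dots,\phi_L$ from theorem 3, with test sets $T_i^0,T_i^1$ for $\phi_i$.

Given a $\kappa$-CNF in $n$ variables, sparsify it. In each resulting formula, at most $\gamma n$ variables occur in more than $\Delta=\lceil\kappa C/\gamma\rceil$ clauses. Try all their values. We are left with at most $2^{2\gamma n}$ formulas in which each variable occurs in at most $\Delta$ clauses. Fix one of them, $F$. We may assume that it has no empty clause, and that no clause mentions a variable twice.

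Color the variables greedily with $\kappa\Delta+1$ colors, so that variables sharing a clause get different colors. Cut each color class into sets of $L$ variables, the last possibly smaller. This gives $G\le n/L+\kappa\Delta+1$ sets. Give each set its own group of $br$ coordinates, in which its $i$th variable is represented by $\phi_i$. Thus $k=Gbr$, and *the variables of any clause belong to different groups*.

Define $f(x)=0$ iff at least one of the following holds:

- Some block of $x$ lies outside $W$.
- For some clause, $x$ witnesses the falsity of all its literals. That is, for each variable of the clause, the restriction of $x$ to its group lies in $T_i^a$, where $\phi_i$ represents the variable and $a$ is the value that makes its literal false.

Suppose $F$ is satisfiable. By theorem 3, each group has a pattern in $\mathcal R^r$ that encodes its part of a satisfying assignment. Together these form a pattern $p$ of size $\mu k$. By (1), no point of $[p]$ meets the first condition. Each clause has a true literal, and the cube of that literal's group misses the corresponding test set. So no point of $[p]$ meets the second condition, and $p$ is an implicant.

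Conversely, let $p$ be an implicant of size at most $\mu k=Grm$. The cube of each block lies in $W$, so by (1) each block has at least $m$ literals. Hence each has exactly $m$, and belongs to $\mathcal R$. The functions $\phi_i$ now define a truth assignment. If it falsified a clause, the cube of each group involved would contain a point of the corresponding test set. These groups are distinct, so the points extend to a single $x\in[p]$ with $f(x)=0$. This is impossible, and so $F$ is satisfiable.

By (3), $N=O(2^{n/(\lambda-\gamma)})$, and the table of $f$ can be written in time $N\,\mathrm{poly}(n)$. The total time is at most

$$2^{2\gamma n}\,2^{n(\lambda-\varepsilon)/(\lambda-\gamma)}\,\mathrm{poly}(n).$$

The left side of (4) does not depend on $\kappa$, so SETH fails. Q.E.D.

For binary variables, the problem thus takes nearly linear time up to $\mu\approx0.227$. Under SETH, its exponent then rises to $\log3$ at $\mu=2/3$. We now return to belief networks.

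**Theorem 5** *If SETH holds, then for no $\varepsilon>0$ can an IB-MAP, or its probability, be found in time $O(N^{\sigma-\varepsilon})$ on stars of $d$-valued nodes. This is so even for strictly positive stars with uniform priors and entries from a fixed finite set.*

Proof: Let $\mu=d/(d+1)$, so that $\lambda=\sigma>1$. Fix any rational $q$ with $0<q\le1/2$. Given $f:D^k\to\{0,1\}$, build a star with uniform priors, evidence $v=1$, and

$$P(v=1\mid x)=\begin{cases}q&\text{if }f(x)=1,\\ q^{\,2+((x_1+\dots+x_k)\bmod d)}&\text{if }f(x)=0.\end{cases}$$

The other values of $v$ share the remaining probability equally.

If $f(x)=0$, then changing any one coordinate of $x$ changes the entry. So the patterns allowed by definition 1 are exactly the implicants of $f$ and the patterns without stars.

Put $j=\lfloor\mu k\rfloor<k$. If $f$ has an implicant of size at most $j$, the IB-MAP has probability at least $qd^{-j}$. Otherwise its probability is at most $qd^{-j-1}$. Now apply theorem 4. Q.E.D.

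On polytrees, settling for an approximation does not help.

**Theorem 6** *If SETH holds, then for no $\varepsilon>0$ can the IB-MAP probability of a strictly positive polytree of $d$-valued nodes be approximated within a factor of $2^{N^{1-\varepsilon}}$ in time $O(N^{\sigma-\varepsilon})$.*

Proof: In the star above, give each parent its own chain of $M=d^k$ ancestors, with a uniform root. Every non-root node of a chain, including the original parent, copies its predecessor with probability $\pi=1/(1+(d-1)q)$. It takes each other value with probability $q\pi$.

An IB assignment that assigns a parent of $v$ must assign its whole chain. For any value of that parent, the best assignment to the chain contributes the factor $\pi^M/d$. The two cases in the proof of theorem 5 now give probabilities at least $q(\pi^M/d)^j$ and at most $q(\pi^M/d)^{j+1}$.

The network has $N=\Theta(kd^k)$ rows, so these bounds differ by a factor of $2^{\Omega(N/\log N)}$. For large $k$, the approximation distinguishes the two cases, in time $O((d^k)^{\sigma-\varepsilon/2})$. This contradicts theorem 4. Q.E.D.

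## 3 REDUCTIONS TO COMPLETE MAP

Theorem 1 reduces IB-MAP to a complete max-product problem by adding one value to each node. We show that this cost also arises when all tables are small, and then give a bound that needs no complexity hypothesis.

### 3.1 CLUSTERING AND CONDITIONING

**Theorem 7** *If SETH holds, then for no $\varepsilon>0$ can an IB-MAP be found in time $(d+1-\varepsilon)^w$ times a polynomial in the input length, given both a loop cutset of at most $w$ nodes and a junction tree with cliques of at most $w$ nodes. This is so even for strictly positive networks with at most $d$ values and two parents per node.*

Proof: Let $\mu=d/(d+1)$, take a large block length $b$, and put $L=\lfloor\log|\mathcal R|\rfloor$. Choose $2^L$ members of $\mathcal R$ as codes for the strings in $\{0,1\}^L$. Given a $\kappa$-CNF $F$ in $n$ variables, divide its variables into $G=\lceil n/L\rceil$ sets of at most $L$. Give each set a block of $b$ uniform $d$-valued roots. There are $c=Gb$ roots in all.

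Let $\Psi$ be the monotone formula, in the literals $(i,a)$ of the roots, which states that:

- every block contains a code, and
- for every clause, some block contains a code that satisfies the clause.

Containing a particular code is an AND of literals, so $\Psi$ has polynomial size. We evaluate $\Psi$ on a pattern by making exactly the literals of that pattern true. A satisfying pattern of size at most $Gm$ consists of exactly one code per block. Such a pattern therefore exists iff $F$ is satisfiable.

Write $\Psi$ as a tree of two-input AND and OR gates. Each leaf is a gate that tests whether one root has one value. Make each of the $\Gamma$ gates a binary node that errs with probability $\eta=qd^{-c}/(4\Gamma)$, with $q$ as before. The evidence is that the output gate is true. The roots form a loop cutset. Adding all the roots to the family of each gate gives a junction tree with cliques of at most $w=c+3$ nodes.

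If $F$ is satisfiable, take a satisfying pattern of size $Gm$, and assign "true" to the gates that it makes true. This is an IB assignment, of probability at least $(1-\eta)^\Gamma d^{-Gm}\ge\frac34d^{-Gm}$.

Suppose $F$ is unsatisfiable, and consider any IB assignment containing the evidence. Each assigned gate contributes $\eta$ or $1-\eta$. If one contributes $\eta$, the probability is at most $\frac14d^{-Gm}$. Otherwise, a true AND has both parents assigned true, a true OR has some parent assigned true, and a true leaf has its literal assigned. The pattern on the roots then satisfies $\Psi$, so its size exceeds $Gm$. The probability is thus at most $\frac12d^{-Gm}$.

By (2), $L/b$ tends to $\log(d+1)$ as $b$ grows. For large $b$, the supposed algorithm therefore decides $F$ in time $2^{(1-\varepsilon')n}\mathrm{poly}(n)$, with $\varepsilon'>0$ independent of $\kappa$. Q.E.D.

### 3.2 MAX-PRODUCT CIRCUITS

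Let $v$ be a deterministic node of a polytree, computing the function $f$ of its $k$ parents. Let $\theta_{i,a}$ be the probability of the best IB explanation of "parent $i$ has value $a$". The best IB explanation of $v=1$ then has probability

$$\Phi_f(\theta)=\max_{p\text{ an implicant of }f}\ \prod_{(i,a)\in p}\theta_{i,a}.$$

**Definition 3** *A* max-product circuit for $f$ *has the $\theta_{i,a}$ and nonnegative constants as inputs, has two-input maximum and product gates, and outputs $\Phi_f(\theta)$ for all $\theta\in[0,1/d]^{kd}$.*

Every $\theta$ in this range is a limit of values that occur in polytrees. To see this, give parent $i$ a many-valued root parent whose largest prior is near $\sum_a\theta_{i,a}$. Let the rows of parent $i$ be nearly proportional to $(\theta_{i,a})_a$, but differ slightly in every column.

The circuit may depend on $f$ in any way. For instance, suppose a reduction builds a network from $f$ alone, whose entries after instantiating the evidence are constants or constant multiples of the $\theta_{i,a}$. Suppose its complete MAP probability is a fixed positive multiple of $\Phi_f$. Then clustering or conditioning on that network yields a max-product circuit for $f$.

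Every $f$ has a circuit of $O((d+1)^k)$ gates. Having many prime implicants does not by itself force a large circuit: the indicator of $W$ has one of polynomial size, which counts zero and nonzero literals. Counting tables would only give a bound of about $d^k$. We instead pass to monomials, as in [Jerrum and Snir, 1982], and use the thin-set argument of [Gashkov and Sergeev, 2012]. What we must supply is a table whose shortest implicants are both numerous and thin.

**Theorem 8** *For all sufficiently large $k$ divisible by $d+1$, there is an $f:D^k\to\{0,1\}$ for which every max-product circuit has at least $(d+1)^k/k^{O(\log k)}$ gates.*

Proof: Use a single block, with $b=k$ and $\mu=d/(d+1)$. Let $m=\mu k$ and $s=k-m$. Delete each point of $W$ independently with probability $d^{-s}/2$, and let $f$ be the indicator of what remains. Let $A\subseteq\mathcal R$ be the set of patterns whose cubes lose no point. By (1), every implicant of $f$ has size at least $m$, and those of size $m$ are exactly the members of $A$.

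Each member of $\mathcal R$ lies in $A$ with probability at least $1/2$. By Markov's inequality for $|\mathcal R\setminus A|$, with probability at least $1/3$ we have

$$|A|\ge\frac{|\mathcal R|}4\ge\frac{(d+1)^k}{4(k+1)^2}. \tag{5}$$

*The set $A$ is thin.* Identify a pattern with the product of its variables $\theta_{i,a}$. A *rectangle* in $\mathcal R$ (or in $A$) is a pair of nonempty sets $X,Y$ of monomials such that $xy$ lies in $\mathcal R$ (or in $A$) for all $x\in X$ and $y\in Y$. The members of $X$ are then patterns of one size, as are those of $Y$. No literal occurs on both sides.

For patterns of equal size, call $|p\setminus p'|$ their distance. Put $J=9dk$ and $h=\lceil2\log J\rceil$. A rectangle is *spread* if each side consists of $J$ patterns at pairwise distance at least $h$.

The $J^2$ products of a spread rectangle in $\mathcal R$ also have pairwise distance at least $h$. Any two of their cubes therefore share at most $d^{s-h}\le d^s/J^2$ points. The union of the cubes has at least

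$$J^2d^s-\binom{J^2}2\frac{d^s}{J^2}\ \ge\ \frac{J^2d^s}2$$

points, so the rectangle lies in $A$ with probability at most $e^{-J^2/4}$. There are at most $(d+1)^{2kJ}\le e^{2dkJ}$ spread rectangles. The probability that any of them lies in $A$ is at most $e^{-dkJ/4}<1/3$. Fix $f$ such that (5) holds and $A$ has no spread rectangle.

At most $V=(dk+1)^{2h}$ patterns lie at distance less than $h$ from a given one. By greedy selection, any $Q=JV$ patterns of one size include $J$ at pairwise distance at least $h$. Thus *every rectangle in $A$ has a side with fewer than $Q$ members*, where $Q=k^{O(\log k)}$.

*The circuit produces $A$.* Let a variable input produce itself, a positive constant produce the monomial 1, and the constant 0 produce nothing. A maximum gate produces whatever either of its inputs does. A product gate produces all products of one monomial from each input. The value of the circuit is a maximum of positive multiples of the monomials produced at the output.

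The variables of each output monomial include an implicant. Otherwise, setting them to $1/d$ and all others to 0 would make the circuit positive and $\Phi_f$ zero. Hence all output monomials have degree at least $m$, and those of degree $m$ lie in $A$.

Conversely, let $p\in A$. Set its variables to $\tau$ and all others to 0. Then $\Phi_f=\tau^m$. Letting $\tau$ tend to 0 shows that some output monomial in these variables has degree $m$, and it can only be $p$. So the output monomials of degree $m$ are exactly the members of $A$.

*Counting.* Let $X_{g,j}$ be the set of monomials of degree $j$ produced at $g$. For each $p\in A$, fix a derivation tree, which follows one input of each maximum gate and both inputs of each product gate. Call a vertex of the tree *heavy* if it derives a monomial of degree $j$ at $g$, where $|X_{g,j}|\ge Q$. For large $k$ the root is heavy, by (5), and the leaves are not. Choose a heavy vertex with no heavy child. Write $p=xy$, where $x\in X_{g,j}$ is the monomial derived at that vertex.

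Replacing the subtree there shows that $x'y$ is an output monomial of degree $m$ for every $x'\in X_{g,j}$. So for fixed $g$ and $j$, the set $X_{g,j}$ and the possible cofactors $y$ form a rectangle in $A$. There are therefore fewer than $Q$ possible $y$.

Given $g$, there are at most $(m+1)^2$ choices of the children and their degrees, and these determine $j$. As no child is heavy, each choice leaves at most $Q^2$ possibilities for $x$. A gate thus accounts for at most $(m+1)^2Q^3$ members of $A$. The theorem follows from (5). Q.E.D.

## 4 δ-IB MAPS

In a $\delta$-IB assignment [Shimony, 1991b], the entries in definition 1 need not be equal. The smallest need only be at least $1-\delta$ times the largest. A $\delta$-IB MAP is a most probable such assignment containing the evidence.

**Theorem 9** *For every fixed rational $\delta$ with $0\le\delta<1$, theorems 5, 6 and 7 also hold for $\delta$-IB MAPs, under SETH as before. On stars of $d$-valued nodes, a $\delta$-IB MAP can be found with $O(N^\sigma\log N)$ arithmetic operations.*

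Proof: In the three constructions, choose $q<1-\delta$. Whenever two entries compared in definition 1 differ, the smaller is at most $q$ times the larger. So the $\delta$-IB assignments containing the evidence are exactly the IB assignments containing it.

For the upper bound, the recurrence of theorem 1 gives the minimum and maximum on every cube. The same recurrence, with sums, gives the total of $P(x)P(v=a\mid x)$ over every cube, where $v=a$ is the evidence. This total is the exact probability of the corresponding assignment. We select the best cube that passes the $\delta$ test. Q.E.D.

## 5 FUTURE WORK

The table of theorem 8 is chosen at random, and an explicit one would be of interest. The constants in theorem 3 are very large. Our results therefore limit worst-case guarantees, and do not conflict with the running times observed in [Shimony, 1991b].

The exponent $\log3$ also appears in truth-table algorithms for certificate complexity and decision tree depth (see [Aaronson, 2003]). Those problems ask for short explanations of every row, and our reduction does not apply to them.

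## 6 SUMMARY

Treating "unassigned" as one more value is the simplest way to compute an IB-MAP. We showed that, under SETH and for explicit tables, it has the optimal exponent on a single table and on polytrees, and the optimal base for clustering and conditioning. These lower bounds persist for every fixed $\delta<1$. For max-product circuits, the single-table exponent is optimal unconditionally.

The reduction rests on two facts. A cube of known dimension can witness both the presence and the absence of a point. Hashing these answers across blocks makes nearly all the information in a partial assignment available as free variables.

## References

[Aaronson, 2003] S. Aaronson. Algorithms for Boolean function query properties. *SIAM Journal on Computing* 32.

[Chandra and Markowsky, 1978] A. K. Chandra and G. Markowsky. On the number of prime implicants. *Discrete Mathematics* 24.

[Chandrasekaran et al., 2008] V. Chandrasekaran, N. Srebro and P. Harsha. Complexity of inference in graphical models. *UAI*. arXiv:1206.3240.

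[Dunham and Fridshal, 1959] B. Dunham and R. Fridshal. The problem of simplifying logical expressions. *Journal of Symbolic Logic* 24.

[Esmer et al., 2024] B. C. Esmer, J. Focke, D. Marx and P. Rzążewski. Fundamental problems on bounded-treewidth graphs: the real source of hardness. arXiv:2402.07331.

[Gashkov and Sergeev, 2012] S. B. Gashkov and I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics* 203.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62.

[Impagliazzo et al., 2001] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29.

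[Lokshtanov et al., 2011] D. Lokshtanov, D. Marx and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *SODA*.

[McCluskey, 1956] E. J. McCluskey. Minimization of Boolean functions. *Bell System Technical Journal* 35.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[Santos and Shimony, 1994] E. Santos Jr. and S. E. Shimony. Belief updating by enumerating high-probability independence-based assignments. *UAI*. arXiv:1302.6842.

[Shimony, 1991a] S. E. Shimony. Explanation, irrelevance and statistical independence. *AAAI*.

[Shimony, 1991b] S. E. Shimony. Algorithms for irrelevance-based partial MAPs. *UAI*. arXiv:1303.5751.

[Shimony, 1994] S. E. Shimony. Finding MAPs for belief networks is NP-hard. *Artificial Intelligence* 68.

[Slepian and Wolf, 1973] D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory* 19.

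[Umans, 2001] C. Umans. The minimum equivalent DNF problem and shortest implicants. *Journal of Computer and System Sciences* 63.
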